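# Multi-distribution Learning: The Minimax Rate of Lexicographic Min-Max Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a lexicographic min-max (lex-min-max) optimal model can be learned from $T$ samples of each of $k$ distributions. Wang, Syed, Schapire and Abernethy (2026) obtained error $O(1/\log T)$ and asked whether this rate can be improved or matched by a lower bound. We answer their question up to a universal constant factor. For classes of $N\ge k^2$ hypotheses and confidence $1-\delta$, put $n=T/\ln(N/\delta)$. The minimax error is $\Theta(k^{-1}n^{-1/(2k)})$ when $k\le\ln n$, and $\Theta(\min\{1,\ln(ek/\ln n)/\ln n\})$ otherwise. For fixed $k$, the sample complexity therefore falls from exponential in $1/\varepsilon$ to $\Theta(\varepsilon^{-2k}\ln(N/\delta))$. The upper bound is attained by efficient no-regret dynamics on a rank-discounted exponential potential. The lower bound holds for binary classification with randomized predictors, even when all but one of the distributions are known.

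**Keywords:** Multi-distribution Learning, Lexicographic Min-Max Optimization, Minimax Rates

## 1. Introduction

A single model is often deployed on several populations at once. Multi-distribution learning (MDL) captures this situation by giving the learner samples from $k$ distributions and judging its output on all of them (Blum et al., 2017; Haghtalab et al., 2022). When only the largest risk counts, the problem is well understood, and error $\varepsilon$ costs on the order of $\varepsilon^{-2}$ samples (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024).

The largest risk says little about the other groups. The lex-min-max criterion refines it by comparing sorted risk vectors from the top down. Its additive approximation was studied by Henzinger et al. (2022), Hartman et al. (2023) and Abernethy et al. (2024). Wang et al. (2026) brought it to MDL. They apply no-regret dynamics to a sum of exponentials of the risks, and their main theorem gives error

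$$O\!\left(\frac{\ln\big(k+k\ln|\mathcal H|\ln(1/\delta)\big)}{\ln T}\right)\tag{1}$$

for a finite class $\mathcal H$. Even with two groups, this guarantee requires a sample size exponential in $1/\varepsilon$. They leave open whether the rate is optimal.

We settle this question for every number of groups. Let $N\ge k^2$ be an upper bound on $|\mathcal H|$, and let $n=T/\ln(N/\delta)$. We show that the best achievable error is, up to a universal constant factor,

$$\rho_k(n)=\begin{cases}\dfrac1k\,n^{-1/(2k)}, & k\le \ln n,\\[2mm] \min\left\{1,\dfrac{\ln(ek/\ln n)}{\ln n}\right\}, & k>\ln n.\end{cases}\tag{2}$$

The upper bound combines two familiar surrogates for the lexicographic order: the exponential loss (Abernethy et al., 2024; Wang et al., 2026) and ordered weighted averages (Yager, 1997). Rank-discounted sums of the resulting form are known in welfare economics, where leximin arises as their limit (Zuber and Asheim, 2012; Asheim and Zuber, 2014). We show that tuning the discount and the exponent together is statistically optimal.

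For the lower bound, the closest precedent is due to Henzinger et al. (2022). They observe that approximate lexicographic optimality is not preserved under noise. Their Example 7 has four solutions, each of which can be improved substantially at little cost to the worse-off group. We build convex sets with this property in which the cost decays geometrically with the number of levels.

Our contributions are as follows.

- We give an online algorithm with error $O(\rho_k(n))$. For fixed $k$, it improves the rate from $1/\ln T$ to $T^{-1/(2k)}$.
- We prove that every learner has error $\Omega(\rho_k(n))$. The two bounds match simultaneously in $T$, $k$, $N$ and $\delta$.
- We explain the factor $\ln k$ that appears when $k$ is large. It is necessary in general, but it disappears if all hypotheses rank the groups in the same order (Appendix B.2).

## 2. Preliminaries

This section fixes notation and defines the quantity that we characterize.

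**Notation** For a vector $\mathbf x$, let $\sigma_j(\mathbf x)$ be its $j$-th largest entry and $\sigma(\mathbf x)$ its nonincreasing rearrangement. We write $\mathbf 1$ for the all-ones vector and $\Pi$ for coordinatewise clipping to $[0,1]$.

**Basic setting** There are $k\ge2$ distributions $\mathcal D^{(1)},\dots,\mathcal D^{(k)}$ over labeled examples, a finite class $\mathcal H$, and a loss $\ell$ with values in $[0,1]$. A policy is a distribution $\mathbf q\in\Delta(\mathcal H)$. Its risk vector $\mathbf r_{\mathbf q}\in[0,1]^k$ has entries
$$R(\mathbf q,\mathcal D^{(i)})=\mathbb E_{h\sim\mathbf q,\,(x,y)\sim\mathcal D^{(i)}}\big[\ell(h,(x,y))\big].$$
The learner receives $T$ independent examples from each distribution. Throughout,
$$N\ge\max\{|\mathcal H|,k^2\},\qquad \delta\in(0,1/8],\qquad n=\frac{T}{\ln(N/\delta)}\ge e .$$
The upper bounds apply to classes with fewer than $k^2$ hypotheses by taking $N=k^2$.

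### 2.1. Performance Measures for MDL

**Definition 1 ($\varepsilon$-lex-min-max optimality)** *Write $\mathbf y\prec_\varepsilon\mathbf x$ if there is a level $j$ such that*
$$\sigma_m(\mathbf y)\le\sigma_m(\mathbf x)\ \text{ for all } m<j,\qquad \sigma_j(\mathbf y)<\sigma_j(\mathbf x)-\varepsilon .$$
*A policy $\mathbf q$ is $\varepsilon$-lex-min-max optimal if no policy $\mathbf q'$ satisfies $\mathbf r_{\mathbf q'}\prec_\varepsilon\mathbf r_{\mathbf q}$.*

This restates Definition 2 of Wang et al. (2026). The requirement weakens as $\varepsilon$ grows, and every policy meets it when $\varepsilon\ge1$.

**Definition 2 (Minimax error)** *Let $\varepsilon^*(k,N,T,\delta)$ be the infimum of all $\varepsilon$ with the following property. For every loss and every class with $|\mathcal H|\le N$, some learner, possibly randomized, returns an $\varepsilon$-lex-min-max optimal policy with probability at least $1-\delta$, whatever the $k$ distributions are.*

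**Comparison with Diana et al. (2021)** These authors prove generalization bounds for approximate lexicographic fairness. Their definitions allow slack in the constraints at higher levels, and this slack absorbs estimation error. Definition 1 allows none, so their bounds do not conflict with our lower bound.

## 3. Rate-Optimal Lexicographic MDL as a Zero-Sum Game

Wang et al. (2026) minimize $\sum_i\exp(cR(\mathbf q,\mathcal D^{(i)}))$. For an improvement of $\varepsilon$ at one level to outweigh all lower levels, they need $c$ of order $(\ln k)/\varepsilon$. The gradients then have size $k^{\Theta(1/\varepsilon)}$. We discount the lower levels by rank, which permits a much smaller $c$.

Given $\varepsilon\in(0,1]$, set

$$a=k\varepsilon,\qquad \gamma=\frac a{1+a},\qquad c=\frac{\ln(1+2a)}{\varepsilon},\qquad \Phi(\mathbf x)=\sum_{j=1}^k\gamma^{j-1}e^{c\,\sigma_j(\mathbf x)}.\tag{3}$$

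Note that $c\le 2k$, however small $\varepsilon$ is.

**Lemma 1** *If $\mathbf x,\mathbf y\in[0,1]^k$ and $\mathbf y\prec_\varepsilon\mathbf x$, then $\Phi(\mathbf x)-\Phi(\mathbf y)>\gamma^k$.*

By the rearrangement inequality, $\Phi(\mathbf x)$ is the maximum of $\sum_i\gamma^{\tau(i)-1}e^{cx_i}$ over permutations $\tau$. Hence $\phi=\Phi/(ce^c)$ is convex. At $\mathbf x\in[0,1]^k$ it has the subgradient $\mathbf g(\mathbf x)\in[0,1]^k$ given by
$$g_i(\mathbf x)=\gamma^{\tau(i)-1}e^{c(x_i-1)},$$
where $\tau(i)$ is the rank of $x_i$ in decreasing order, with ties broken arbitrarily.

To obtain unbiased stochastic gradients, we separate $\phi$ from the unknown risks by an auxiliary vector $\mathbf z$:

$$\min_{\mathbf q\in\Delta(\mathcal H),\ \mathbf z\in[0,1]^k}\ \ \max_{\mathbf p\in[0,1]^k}\ \ \phi(\mathbf z)+\langle\mathbf p,\mathbf r_{\mathbf q}-\mathbf z\rangle .\tag{4}$$

The choices $\mathbf z=\mathbf r_{\mathbf q}$ and $\mathbf p=\mathbf g(\mathbf r_{\mathbf q})$ show that this game has value $\min_{\mathbf q}\phi(\mathbf r_{\mathbf q})$. Linearizing a convex function of an average with a learned dual vector is a standard device (Agrawal and Devanur, 2015).

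### 3.1. Proposed Algorithm

Algorithm 1 plays the game (4) with Hedge for $\mathbf q$ and projected gradient steps for $\mathbf z$ and $\mathbf p$. A round takes $O(k|\mathcal H|+k\log k)$ arithmetic operations.

> **Algorithm 1**
>
> 1. **Input:** $\varepsilon$, $T$, $N$. Set $\nu=k^{-1}\sqrt{8\ln N/T}$.
> 2. **Initialization:** $\mathbf q_1$ uniform, and $\mathbf z_1=\mathbf p_1=\frac12\mathbf 1$.
> 3. **For** $t=1,\dots,T$:
>    - Draw one example from each distribution. Let $\boldsymbol\ell_t(h)\in[0,1]^k$ list the losses of $h$ on them, and let $\boldsymbol\ell_t(\mathbf q)=\sum_h\mathbf q(h)\boldsymbol\ell_t(h)$.
>    - $\mathbf q_{t+1}(h)\propto\mathbf q_t(h)\exp(-\nu\langle\mathbf p_t,\boldsymbol\ell_t(h)\rangle)$.
>    - $\mathbf z_{t+1}=\Pi\big(\mathbf z_t-(\mathbf g(\mathbf z_t)-\mathbf p_t)/\sqrt T\big)$.
>    - $\mathbf p_{t+1}=\Pi\big(\mathbf p_t+(\boldsymbol\ell_t(\mathbf q_t)-\mathbf z_t)/\sqrt T\big)$.
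> 4. **Output:** $\overline{\mathbf q}=\frac1T\sum_{t=1}^T\mathbf q_t$.

The following guarantee is proved in Appendix A.

**Lemma 2** *With probability at least $1-\delta$, we have $\phi(\mathbf r_{\overline{\mathbf q}})-\min_{\mathbf q}\phi(\mathbf r_{\mathbf q})\le 5k/\sqrt n$.*

Lemmas 1 and 2 together give the upper bound.

**Theorem 1 (Upper bound)** *Let $\varepsilon\in(0,1]$ and suppose that*
$$n\ \ge\ (1+2k\varepsilon)^{6/\varepsilon}\left(1+\frac1{k\varepsilon}\right)^{2k}.\tag{5}$$
*Then the output of Algorithm 1 is $\varepsilon$-lex-min-max optimal with probability at least $1-\delta$. Consequently, for every $k$ and $n$, a suitable input $\varepsilon$ makes the output $C\rho_k(n)$-lex-min-max optimal with this probability, where $C$ is a universal constant.*

### 3.2. Optimality of the Rate

**Theorem 2 (Lower bound)** *There is a universal constant $C$ such that the following holds for all $k,N,T,\delta$ as in Section 2. There is a class of at most $N$ binary classifiers for which, under the zero-one loss, no learner returns a $C^{-1}\rho_k(n)$-lex-min-max optimal policy with probability at least $1-\delta$ on every instance. This remains true when $\mathcal D^{(2)},\dots,\mathcal D^{(k)}$ are fixed and known.*

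Theorems 1 and 2 combine into our main result.

**Theorem 3 (Minimax rate)** *There is a universal constant $C$ such that, for all $k\ge2$, $N\ge k^2$, $\delta\le1/8$ and $n=T/\ln(N/\delta)\ge e$,*
$$C^{-1}\rho_k(n)\ \le\ \varepsilon^*(k,N,T,\delta)\ \le\ C\rho_k(n).$$

The table restates the result as a number of samples per distribution, for $\varepsilon$ below a universal constant.

| Regime | Bound implied by (1) | Optimal sample size |
|---|---|---|
| $k$ fixed | $(k\ln N\ln\frac1\delta)^{O(1/\varepsilon)}$ | $\Theta\big(\varepsilon^{-2k}\ln\frac N\delta\big)$ |
| $k\ge2/\varepsilon$ | $(k\ln N\ln\frac1\delta)^{O(1/\varepsilon)}$ | $(k\varepsilon)^{\Theta(1/\varepsilon)}\ln\frac N\delta$ |

In both regimes the complexity of the class enters linearly. When $k\ge(\ln n)^2$, the minimax error is $\Theta(\min\{1,\ln k/\ln n\})$, so a logarithmic rate is unavoidable with many groups. Lex-min-max learning is also statistically harder than min-max learning already for $k=2$, where it needs order $\varepsilon^{-4}$ samples.

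## 4. Theoretical Analysis

### 4.1. Proof of Theorem 1

**Proof of Lemma 1** We adapt the argument for the undiscounted exponential loss (Abernethy et al., 2024; Wang et al., 2026). Let $j$ be a level witnessing $\mathbf y\prec_\varepsilon\mathbf x$, and let $t=\sigma_j(\mathbf y)\ge0$. The levels $m<j$ contribute nonnegatively to $\Phi(\mathbf x)-\Phi(\mathbf y)$. Since $e^{c\varepsilon}=1+2a$ and $1/(1-\gamma)=1+a$,
$$\sum_{m\ge j}\gamma^{m-1}e^{c\sigma_m(\mathbf x)}>\gamma^{j-1}e^{ct}(1+2a),\qquad \sum_{m\ge j}\gamma^{m-1}e^{c\sigma_m(\mathbf y)}\le\gamma^{j-1}e^{ct}(1+a).$$
The difference exceeds $a\gamma^{j-1}\ge\gamma^k$. ∎

By Lemmas 1 and 2, the output is $\varepsilon$-lex-min-max optimal with probability at least $1-\delta$ whenever $5kce^c/\sqrt n\le\gamma^k$. Bernoulli's inequality gives $e^c\ge1+2k$, so $k\le e^c/2$. Also $c\le e^{c-1}$. Hence $5kce^c\le e^{3c}$, and it suffices that $n\ge e^{6c}\gamma^{-2k}$. This is condition (5).

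It remains to choose $\varepsilon$. Put $s=k/\ln n$. In terms of $a=k\varepsilon$, condition (5) reads

$$\frac{6\ln(1+2a)}a+2\ln\Big(1+\frac1a\Big)\le\frac1s.\tag{6}$$

We use two values of $a$.

- Let $a_1=2e^6n^{-1/(2k)}$. If $a_1\le1$, the left side of (6) at $a_1$ is at most $12+2\ln(2/a_1)=1/s$.
- Let $s'=\max\{1,s\}$ and $a_2=40s'\ln(es')$. Then $1\le\ln(1+2a_2)\le\ln120+2\ln s'\le5\ln(es')$. The left side of (6) at $a_2$ is therefore at most $8\ln(1+2a_2)/a_2\le1/s'\le1/s$.

If $k>\ln n$, take $a_2$, which gives $\varepsilon=40\ln(ek/\ln n)/\ln n$. If $k\le\ln n$, take $a_1$ when $a_1\le1$, and otherwise take $a_2=40<40a_1$. If the resulting $\varepsilon$ exceeds $1$, use $\varepsilon=1$, for which every policy is optimal. In all cases $\varepsilon=O(\rho_k(n))$. ∎

### 4.2. A Reduction from Agnostic Learning

The hard instances behave like a counter with $L$ digits. Each digit controls its own groups, whose risks normally occupy their own band of values. Advancing a digit improves its band at a small price, which is charged to the worst group. Resetting a full digit refunds enough to advance the digit above it.

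As a result, every policy can be improved at a price exponentially small in $L$. The learner must then leave almost no excess risk on the worst group, since a competitor could use that excess to pay the price.

**Definition 3 (Digit)** *Let $\alpha\in(0,1/2]$ and $\eta\in(0,1]$. An $(M,\alpha,\eta)$-digit consists of an affine map $z:\mathbb R_+^G\to\mathbb R^K$ and a linear price $\pi:\mathbb R_+^G\to\mathbb R_+$, where $G,K\le M$ and*
$$z(0)\in[0,11]^K,\qquad\|z(u)-z(0)\|_\infty\le6\|u\|_1,\qquad\pi(u)\le6\|u\|_1.$$
*A state $u\in\mathbb R_+^G$ is* tame *if $\|u\|_1\le4$ and $z(u)\in[0,12]^K$. Every state must have at least one of the following properties.*

- Full: *$\pi(u)\ge1$.*
- Overflowing: *$\sigma_1(z(u))\ge12$.*
- Advanceable: *$u$ is tame, and some tame $u^+$ satisfies $z(u^+)\prec_\alpha z(u)$ and $\pi(u^+)\le\pi(u)+\eta$.*

We also use the classical lower bound for agnostic learning. Appendix A includes a proof that covers randomized classifiers.

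**Lemma 3** *Let $J\ge1$, $0<\zeta\le1/16$ and $\delta\le1/8$. Suppose that, for every distribution $P$ on $[J]\times\{0,1\}$, a learner given $T$ samples returns with probability at least $1-\delta$ a randomized classifier whose error exceeds the Bayes error by less than $\zeta$. Then $T\ge(J+\ln(1/\delta))/(960\zeta^2)$.*

**Lemma 4** *Suppose that an $(M,\alpha,\eta)$-digit exists, and that an integer $L\ge1$ satisfies*
$$LM\le k-1,\qquad 2\alpha\eta^L\sqrt n\le1 .$$
*Then the conclusion of Theorem 2 holds with error $\varepsilon=\alpha/(180L)$.*

**Proof** *Step 1: the counter.* Let
$$U=\Big\{\mathbf u=(u_1,\dots,u_L)\ :\ u_l\in\mathbb R_+^G,\ \sum_l\|u_l\|_1\le4L\Big\}.$$
This is a simplex whose vertex set $V$ has $LG+1\le k$ elements. Let $Z(\mathbf u)\in\mathbb R^{LK}$ be the concatenation of the bands $z(u_l)+12(L-l)\mathbf 1$ for $l=1,\dots,L$. Define the total price
$$F(\mathbf u)=2\alpha\sum_{l=1}^L\eta^{l-1}\pi(u_l).$$
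On $U$, the entries of $Z$ lie in $[-24L,36L]$ and $0\le F\le24L$.

We claim that every $\mathbf u\in U$ has a competitor $\mathbf u'\in U$ satisfying one of the following:

- (i) $F(\mathbf u')<F(\mathbf u)-\alpha$;
- (ii) $F(\mathbf u')\le F(\mathbf u)+2\alpha\eta^L$ and $Z(\mathbf u')\prec_\alpha Z(\mathbf u)$.

Let $l$ be the first index for which $u_l$ is not advanceable, and set $l=L+1$ if there is none. Then $u_1,\dots,u_{l-1}$ are tame.

Each competitor below has only tame components. It therefore lies in $U$, and its bands appear in order when $Z(\mathbf u')$ is sorted. Let $X$ and $X'$ consist of the first $l-1$ bands of $Z(\mathbf u)$ and $Z(\mathbf u')$, and let $m=(l-1)K$. Adding entries to a vector cannot lower its $j$-th largest entry, so

$$\sigma_j(Z(\mathbf u'))=\sigma_j(X'),\qquad\sigma_j(Z(\mathbf u))\ge\sigma_j(X)\qquad\text{for } j\le m.\tag{7}$$

*Case 1: $l\le L$ and $u_l$ is overflowing.* Take $\mathbf u'=(u_1,\dots,u_{l-1},0,\dots,0)$. Then $F(\mathbf u')\le F(\mathbf u)$ and $X'=X$. At least $m+1$ entries of $Z(\mathbf u)$ are at least $12(L-l)+12$, whereas $\sigma_{m+1}(Z(\mathbf u'))\le12(L-l)+11$. Together with (7), this gives (ii).

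*Case 2: $l=1$ and $u_1$ is full.* Then $F(\mathbf u)\ge2\alpha$, so $\mathbf u'=0$ gives (i).

*Case 3: $l\ge2$, and either $l=L+1$ or $u_l$ is full.* Take $\mathbf u'=(u_1,\dots,u_{l-2},u_{l-1}^+,0,\dots,0)$. The first $l-2$ bands are unchanged and lie above band $l-1$. Hence $X'\prec_\alpha X$, and (7) gives $Z(\mathbf u')\prec_\alpha Z(\mathbf u)$. Advancing $u_{l-1}$ raises $F$ by at most $2\alpha\eta^{l-1}$. If $l=L+1$, this is the bound in (ii). If $l\le L$, resetting $u_l$ lowers $F$ by at least the same amount. The claim follows.

*Step 2: the learning problem.* Let $J=\lfloor\log_2(N/k)\rfloor$. Since $N/k\ge\sqrt N\ge2$, we have $J\ge\frac14\log_2N\ge\frac13\ln N$. The hypotheses are the pairs $h=(f,\mathbf v)$ with $f:[J]\to\{0,1\}$ and $\mathbf v\in V$, so there are at most $N$ of them.

Let $P$ be an unknown distribution on $[J]\times\{0,1\}$. We arrange that

$$R(h,\mathcal D^{(1)})=\frac13+\frac{F(\mathbf v)}{180L}+\frac{\mathrm{err}_P(f)}3,\qquad R(h,\mathcal D^{(1+i)})=\frac{Z_i(\mathbf v)+24L}{180L}\quad(i\le LK),\tag{8}$$

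and that any remaining risks are zero.

To do so, take the instance space to be the disjoint union of $[J]$ and $k$ unit intervals. For $i\ge2$, let $\mathcal D^{(i)}$ be uniform on the $i$-th interval with label $0$. Let $\mathcal D^{(1)}$ draw from $P$ with probability $1/3$, and otherwise draw uniformly from the first interval with label $0$. The hypothesis $(f,\mathbf v)$ agrees with $f$ on $[J]$. On each interval it predicts $1$ exactly on an initial segment of the length required by (8). These lengths lie in $[0,7/10]$ and do not depend on $P$.

A policy induces a randomized classifier on $[J]$ and a mean point $\mathbf u\in U$. Every such pair is induced by some product policy. Since $F$ and $Z$ are affine, (8) extends to policies. The first risk is always at least $1/3$, and the others lie in $[0,1/3]$.

*Step 3: the reduction.* Let $\zeta=\alpha\eta^L/(30L)\le1/60$. Suppose that the classifier induced by a policy $\mathbf q$ has excess error at least $\zeta$ under $P$. Let $\mathbf q'$ pair the Bayes classifier of $P$ with the competitor $\mathbf u'$ from Step 1.

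In case (i), the largest risk falls by more than $\varepsilon$. In case (ii), it increases by at most $2\alpha\eta^L/(180L)-\zeta/3=0$, and the next $LK$ sorted risks improve in the sense of $\prec_\varepsilon$. In both cases $\mathbf r_{\mathbf q'}\prec_\varepsilon\mathbf r_{\mathbf q}$.

Thus every $\varepsilon$-lex-min-max optimal policy has excess error below $\zeta$ under $P$. The whole sample can be simulated from $T$ draws of $P$. By Lemma 3, a successful learner would require $n\ge1/(2880\zeta^2)$, and hence
$$\sqrt n\ge\frac{30L}{54\,\alpha\eta^L}>\frac1{2\alpha\eta^L}.$$
This contradicts the assumption on $L$. ∎

### 4.3. Two Digits

The first digit uses a single group.

**Lemma 5** *For every $\alpha\in(0,1/2]$ there is a $(1,\alpha,2\alpha)$-digit.*

**Proof** Take $z(u)=11-u$ and $\pi(u)=u$. A state $u\ge1$ is full, and a state $u<1$ advances to $u+2\alpha$. ∎

When $k$ is large, we need $\eta$ to be small while $\alpha$ stays constant. We let the digit count how many coordinates lie deep in its band, below a gap. The difficulty is that a mixture of different counts could fill the gap. We prevent this by giving each count its own block of coordinates. Either one block dominates the mixture and its gap survives, or no block dominates and no coordinate is deep.

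**Lemma 6** *For every integer $B\ge7$ there is a $(2B^5,1/3,7/B)$-digit.*

**Proof** *Construction.* Take $B$ disjoint blocks of coordinates, where block $m$ has size $m+B^2$. Let $Q_m$ be the set of vectors that vanish outside block $m$ and on it have the form
$$(\underbrace{3,\dots,3}_{m},v_1,\dots,v_{B^2}),\qquad2\ge v_1\ge\dots\ge v_{B^2}\ge0,\qquad\sum_iv_i\le\frac{3B}2.$$
This is a simplex with $B^2+1$ vertices, cut by one halfspace. It therefore has at most $(B^2+1)^2$ vertices.

A state $u$ assigns a nonnegative coefficient to each vertex of each $Q_m$, and has one further entry $b\ge0$. Let $\mu_m$ be the total coefficient on $Q_m$, and let $W=\sum_m\mu_m$ be the *weight* of the state. Thus $\|u\|_1=W+b$. The *depth vector* $\mathbf d\ge0$ is the sum of the vertices multiplied by their coefficients. Define
$$z(u)=\big((11-b)\mathbf 1-\mathbf d,\ \ 6W\big),\qquad\pi(u)=b+\frac{\|\mathbf d\|_1}B.$$
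We call the last coordinate of $z(u)$ the *guard*.

Both $G\le B(B^2+1)^2+1$ and $K\le B^3+B^2+1$ are at most $2B^5$. We have $z(0)=(11,\dots,11,0)$. The norm bounds in Definition 3 follow from $\|\mathbf d\|_\infty\le3W$ and $\|\mathbf d\|_1\le9BW/2$.

Let $u$ be neither full nor overflowing. Then $b<1$, $\|\mathbf d\|_1<B$ and $W<2$, so $u$ is tame. We must construct $u^+$.

*Finding a gap.* Put $W'=\max\{W,1\}$. If some block has $\mu_m>2W'/3$, fix that $m$ and set $\mu=\mu_m$. Otherwise set $m=0$ and $\mu=W'$. In either case $2/3<\mu\le W'$ and

$$\sigma_i(\mathbf d)=3\mu\ \text{ for } i\le m,\qquad\sigma_{m+1}(\mathbf d)\le2\mu.\tag{9}$$

Indeed, in the first case the last $B^2$ entries of block $m$ are at most $2\mu$. Every other block has total coefficient below $W'/3<\mu/2$, so its entries are below $3\mu/2$. In the second case all entries are at most $3\cdot2W'/3=2\mu$. Moreover $2m\le3\mu m\le\|\mathbf d\|_1<B$, so block $m+1$ exists.

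*Advancing.* Let $\mathbf d^+$ vanish outside block $m+1$ and on it equal
$$\big(\underbrace{3\mu,\dots,3\mu}_{m+1},\ \sigma_{m+1}(\mathbf d),\dots,\sigma_{m+B^2}(\mathbf d)\big).$$
By (9) and $\|\mathbf d\|_1/\mu<3B/2$, we have $\mathbf d^+/\mu\in Q_{m+1}$. Hence there is a state $u^+$ with depth vector $\mathbf d^+$, weight $\mu$, and further entry $b^+=b+1/B$. It is tame because $\mu\le2$ and $b^+\le2$. Its price satisfies
$$\pi(u^+)\le\pi(u)+\frac{1+3\mu}B\le\pi(u)+\frac7B.$$

For $i\le m+B^2+1$, the construction gives $\sigma_i(\mathbf d^+)\ge\sigma_i(\mathbf d)$. At $i=m+1$ the difference is at least $\mu>2/3$. For $i>B^2$ we have $\sigma_i(\mathbf d)\le\|\mathbf d\|_1/i<1/B$. Therefore $b^++\sigma_i(\mathbf d^+)\ge b+\sigma_i(\mathbf d)$ for every $i$.

Let $\mathbf x$ and $\mathbf x^+$ be $z(u)$ and $z(u^+)$ with their guards removed. We have shown that $\sigma_i(\mathbf x^+)\le\sigma_i(\mathbf x)$ for all $i$. We have also shown that, at some level $j$, the values $t=\sigma_j(\mathbf x)$ and $t^+=\sigma_j(\mathbf x^+)$ satisfy $t-t^+>2/3$.

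*Restoring the guard.* Suppose first that $W<1$. Then $\mu\le1$, so the new guard is at most $6$, while every entry of $\mathbf x^+$ is at least $11-2-3=6$. Hence $\sigma_i(z(u^+))=\sigma_i(\mathbf x^+)$ and $\sigma_i(z(u))\ge\sigma_i(\mathbf x)$ for all $i<K$. It follows that $z(u^+)\prec_{1/3}z(u)$.

Suppose now that $W\ge1$. Then $\mu\le W$, so the guard does not increase, and $\sigma_i(z(u^+))\le\sigma_i(z(u))$ for all $i$. Put $\bar t=(t+t^+)/2$.

- If $6W\le\bar t$, then $\sigma_j(z(u^+))\le\bar t$ and $\sigma_j(z(u))\ge t$.
- If $6W>\bar t$, then $\sigma_{j+1}(z(u^+))\le t^+$ and $\sigma_{j+1}(z(u))\ge\bar t$.

In each case some level improves by more than $1/3$, so again $z(u^+)\prec_{1/3}z(u)$. ∎

### 4.4. Proof of Theorem 2

For $2\le k'\le k$, apply Lemmas 4 and 5 with $L=k'-1$ and $2\alpha=n^{-1/(2k')}$. Then $2\alpha\eta^L\sqrt n=1$, so no learner achieves error

$$\frac{n^{-1/(2k')}}{360k'}.\tag{10}$$

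If $k\le\ln n$, the choice $k'=k$ proves the theorem.

Now suppose $s=k/\ln n>1$. The choice $k'=\max\{2,\lceil\ln n\rceil\}\le\min\{k,2\ln n\}$ makes (10) at least $1/(1200\ln n)$. This proves the theorem when $s<4\cdot49^5$, since $\ln(es)$ is then bounded by a constant.

For $s\ge4\cdot49^5$, use the digit of Lemma 6 with
$$B=\lfloor(s/4)^{1/5}\rfloor\ge49,\qquad L=\Big\lceil\frac{\ln n}{\ln B}\Big\rceil\le\max\Big\{1,\frac{2\ln n}{\ln B}\Big\}\le\ln n.$$
Then $2B^5L\le k/2\le k-1$ and $(7/B)^L\le B^{-L/2}\le n^{-1/2}$. By Lemma 4, no learner achieves error
$$\frac1{540L}\ \ge\ \frac1{1080}\min\Big\{1,\frac{\ln B}{\ln n}\Big\}.$$
Finally, $es<4e(B+1)^5\le B^6$, so $\ln B\ge\frac16\ln(es)$. The last display is therefore $\Omega(\rho_k(n))$. ∎

## 5. Conclusion and Future Work

We have determined the minimax error of lex-min-max MDL up to a universal constant. For a fixed number of groups it is of order $T^{-1/(2k)}$, and it becomes logarithmic once $k$ exceeds $\ln n$. One online algorithm attains the rate throughout this range.

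Two questions remain. First, our lower bound assumes $N\ge k^2$, and much smaller classes may admit faster rates. Second, the rate is a worst-case one. Appendix B.2 gives one structural condition that helps, and it would be useful to find natural conditions that give sample complexity polynomial in both $k$ and $1/\varepsilon$.

## Appendix A. Proofs of Lemmas 2 and 3

### A.1. Proof of Lemma 2

We use two standard regret bounds (Zinkevich, 2003; Cesa-Bianchi and Lugosi, 2006).

- Projected subgradient descent on $[0,1]^k$, with step $1/\sqrt T$ and subgradients in $[-1,1]^k$, has regret at most $k\sqrt T$.
- Hedge over at most $N$ experts, with losses in $[0,k]$ and step $\nu$ as in Algorithm 1, has regret at most $k\sqrt{(T/2)\ln N}$.

Let $\mathbf q^*$ minimize $\phi(\mathbf r_{\mathbf q})$, and write $\mathbf r^*=\mathbf r_{\mathbf q^*}$. Apply the regret bounds of the $\mathbf p$-, $\mathbf z$- and $\mathbf q$-players in turn. For every $\mathbf p\in[0,1]^k$,

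$$\begin{aligned}\sum_t\big[\phi(\mathbf z_t)+\langle\mathbf p,\boldsymbol\ell_t(\mathbf q_t)-\mathbf z_t\rangle\big]&\le\sum_t\big[\phi(\mathbf z_t)-\langle\mathbf p_t,\mathbf z_t\rangle+\langle\mathbf p_t,\boldsymbol\ell_t(\mathbf q_t)\rangle\big]+k\sqrt T\\&\le T\phi(\mathbf r^*)+\sum_t\langle\mathbf p_t,\boldsymbol\ell_t(\mathbf q^*)-\mathbf r^*\rangle+2k\sqrt T+k\sqrt{\tfrac T2\ln N}.\end{aligned}\tag{11}$$

Let $E=\sqrt{(T/2)\ln(N/\delta)}$. The vectors $\mathbf p_t$ and $\mathbf q_t$ are determined before the examples of round $t$ are drawn. By the Azuma–Hoeffding inequality and a union bound over $k+1\le N$ events, with probability at least $1-\delta$,

$$\sum_t\langle\mathbf p_t,\boldsymbol\ell_t(\mathbf q^*)-\mathbf r^*\rangle\le kE,\qquad\sum_t\big(\mathbf r_{\mathbf q_t}-\boldsymbol\ell_t(\mathbf q_t)\big)_i\le E\quad\text{for all } i\in[k].\tag{12}$$

Take $\mathbf p=\mathbf g(\mathbf r_{\overline{\mathbf q}})$. The subgradient inequality gives $\phi(\mathbf r_{\overline{\mathbf q}})\le\phi(\mathbf z_t)+\langle\mathbf p,\mathbf r_{\overline{\mathbf q}}-\mathbf z_t\rangle$. Sum over $t$, use $T\mathbf r_{\overline{\mathbf q}}=\sum_t\mathbf r_{\mathbf q_t}$, and apply (11) and (12). This yields
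$$T\phi(\mathbf r_{\overline{\mathbf q}})\le T\phi(\mathbf r^*)+2k\sqrt T+3kE\le T\phi(\mathbf r^*)+5k\sqrt{T\ln(N/\delta)}.$$
Dividing by $T$ completes the proof. ∎

### A.2. Proof of Lemma 3

Let $\beta=8\zeta\le1/2$. For $\theta\in\{0,1\}^J$, let $P_\theta$ draw $x$ uniformly from $[J]$ and label it $\theta_x$ with probability $(1+\beta)/2$. A randomized classifier that disagrees with $\theta_x$ with overall probability $w$ has excess error $\beta w$. The learner therefore achieves $w<1/8$ with probability at least $1-\delta$, and so $\mathbb E w\le1/4$ for every $\theta$.

The KL divergence between the two label distributions is $\beta\ln\frac{1+\beta}{1-\beta}\le3\beta^2$. Flipping one coordinate of $\theta$ thus changes the law of the sample by at most $3T\beta^2/J$ in KL divergence. By Assouad's lemma and Pinsker's inequality (Tsybakov, 2009), some $\theta$ has
$$\mathbb Ew\ge\frac12\Big(1-\sqrt{3T\beta^2/(2J)}\Big).$$
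Hence $J\le6T\beta^2$.

Next compare $\theta=(0,\dots,0)$ with $\theta=(1,\dots,1)$. The two success events are disjoint, so the Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-3T\beta^2}$. Since $\delta\le1/8$, we obtain $\ln(1/\delta)\le3\ln\frac1{4\delta}\le9T\beta^2$.

Adding the two bounds gives $J+\ln(1/\delta)\le15T\beta^2=960T\zeta^2$. ∎

## Appendix B. Extensions

### B.1. Infinite Hypothesis Classes

Let $\mathcal H$ be a binary class of VC dimension at most $d$, under the zero-one loss. With probability at least $1-\delta$, all empirical risks on all $k$ distributions are within
$$\xi=O\Big(\sqrt{(d+\ln(k/\delta))/T}\Big)$$
of their means (Shalev-Shwartz and Ben-David, 2014). The function $\phi$ is $k$-Lipschitz on $[0,1]^k$ in the sup norm. A policy minimizing $\phi$ of the empirical risk vector is therefore $2k\xi$-suboptimal for $\phi$.

This bound can replace Lemma 2, so the guarantee of Theorem 1 holds for this policy with $n=\Theta(T/(d+\ln(k/\delta)))$. Conversely, if $d\ge2\log_2k$, the class in Theorem 2 with $N=2^d$ has VC dimension at most $d$. For such $d$, the minimax error over these classes is
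$$\Theta\!\left(\rho_k\Big(\frac T{d+\ln(1/\delta)}\Big)\right)$$
whenever the argument of $\rho_k$ exceeds a universal constant.

### B.2. Groups with a Common Ranking

The digit in Lemma 6 changes the order of the groups. The next result shows that some such change is needed to produce the factor $\ln k$. The result is statistical, and we do not claim that its learner is efficient.

**Theorem 4** *Suppose that one ordering of the groups, possibly unknown, sorts the risk vector of every $h\in\mathcal H$. Then some learner returns an $(8/\ln n)$-lex-min-max optimal policy with probability at least $1-\delta$.*

**Proof** Let $\hat{\mathbf r}_h$ be the empirical risk vector of $h$, and let $\xi=n^{-1/2}$. By Hoeffding's inequality and $2kN\le N^2$, with probability at least $1-\delta$ we have $\|\hat{\mathbf r}_h-\mathbf r_h\|_\infty\le\xi$ for all $h$. We work on this event.

Define $\mathbf s_{\mathbf q}=\sum_h\mathbf q(h)\sigma(\hat{\mathbf r}_h)$, which is a sorted vector. The common ordering gives $\sigma(\mathbf r_{\mathbf q})=\sum_h\mathbf q(h)\sigma(\mathbf r_h)$. Sorting is $1$-Lipschitz in the sup norm, so $\|\mathbf s_{\mathbf q}-\sigma(\mathbf r_{\mathbf q})\|_\infty\le\xi$ for every policy.

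Put $\lambda=(\ln n)/4$. For sorted $\mathbf x$, define the weights
$$w_m(\mathbf x)=e^{\lambda x_m}-e^{\lambda x_{m+1}}\ge0,\qquad x_{k+1}=-\infty.$$
The set $S=\{\mathbf s_{\mathbf q}:\mathbf q\in\Delta(\mathcal H)\}$ is compact and convex, and $\mathbf w$ is continuous on it. Under these conditions there is a point $\mathbf x=\mathbf s_{\mathbf q}\in S$ with $\langle\mathbf w(\mathbf x),\mathbf y-\mathbf x\rangle\ge0$ for all $\mathbf y\in S$ (Hartman and Stampacchia, 1966). The learner outputs this $\mathbf q$.

Suppose that $\mathbf r_{\mathbf q'}\prec_\varepsilon\mathbf r_{\mathbf q}$ at level $j$, where $\varepsilon=2/\lambda=8/\ln n$. Let $\mathbf y=\mathbf s_{\mathbf q'}$. Then $y_m\le x_m+2\xi$ for $m<j$, and $y_m\le x_j-\varepsilon+2\xi$ for $m\ge j$. The weights satisfy $\sum_mw_m\le e^\lambda$ and $\sum_{m\ge j}w_m=e^{\lambda x_j}$, as well as
$$\sum_{m\ge j}w_m(x_j-x_m)\le\int_{-\infty}^{x_j}\lambda e^{\lambda t}(x_j-t)\,dt=\frac{e^{\lambda x_j}}\lambda.$$
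Therefore
$$0\le\langle\mathbf w(\mathbf x),\mathbf y-\mathbf x\rangle\le2\xi e^\lambda+e^{\lambda x_j}\Big(\frac1\lambda-\varepsilon\Big)\le2e^{-\lambda}-\frac1\lambda<0,$$
which is a contradiction. ∎
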